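# Sharp Limits on the Timing Precision of a Slow-Ramp Compressive Sampling PPM Converter

Claude

*Autonomous unpublished manuscript*

**Abstract**—A pulse-position-modulation (PPM) converter records the first time at which a ramp meets its input. This paper determines how accurately that time must be measured, in the worst case, when the ramp lasts $L$ Nyquist intervals and the input has at most $s$ Fourier terms. Let $n=\min(2s,L)$. As $n\to\infty$, the noise gain from crossing times to signal values is $L^{(1+o(1))n}$. Under bounded timing errors, the threshold for recovery to a small fixed error is therefore $(1+o(1))\,n\log_2L$ bits per ramp. Below it, no number of ramps suffices, even with adaptive start times. Above it, $O(s\log(eN/s))$ random ramps suffice for each fixed signal on an $N$-point frequency grid, with exhaustive decoding. The threshold also holds for an ideal quantizer with $L^{o(n)}$ nonadaptive ramps. For fixed $s$ and large $L$, the noise gain is $L^{2s-\sqrt{24s}+O(1)}$, where the $O(1)$ term is bounded by an absolute constant.

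**Index Terms**—Analog-to-digital conversion (ADC), compressive sampling, lower bounds, signal-dependent sampling, time-to-digital converters, Turán–Nazarov inequality.

## I. INTRODUCTION

Time-based converters save power by replacing a voltage measurement with a time measurement. In the PPM converter of [2], a comparator fires when a ramp reaches the input, and a time-to-digital converter (TDC) measures the delay. Yenduri *et al.* [1] randomize the ramp start times and recover frequency-sparse signals from $K$ ramps in a record of $N\gg K$ Nyquist intervals.

A natural next step is to slow the ramp as the sampling rate falls, since a slower ramp appears to give the same voltage resolution from a coarser clock. The model in [1] allows this. Its ramp occupies a fraction $c$ of each frame, and so lasts $L=cN/K$ Nyquist intervals. Its recovery theorem uses $K=O(s\log N)$ ramps and has a noise constant whose dependence on $L$ is not evaluated.

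We determine how far this step can be taken. A slow ramp is stopped by the troughs of the input and never reaches what lies between them. We construct pairs of sparse signals that differ appreciably only in these shadows, and prove that the constructions are asymptotically optimal. With $n=\min(2s,L)$, the results are as follows.

1. The worst-case noise gain is $L^{(1+o(1))n}$ as $n\to\infty$.
2. Under bounded timing errors, about $n\log_2L$ bits per ramp are necessary for any number of ramps. They are sufficient, for a fixed on-grid signal and a fixed error tolerance, with the number of ramps proposed in [1].
3. For fixed $s$ and large $L$, the gain is $L^{2s-\sqrt{24s}+O(1)}$. The square-root term arises because the signal must spend some of its own frequencies on casting the shadow.

The closest earlier analysis of ramp crossings is by Martínez-Nuevo *et al.* [3]. It assumes that the ramp is steeper than the signal, so that no shadows occur. Conditions for lossless natural sampling are studied in [4], timing quantization in integrate-and-fire encoders in [5], and first recorded crossings of fixed thresholds in [6]. Upper bounds of the form $L^{O(n)}$ can be deduced from the inequalities of Nazarov [7] and Kovrijkine [8]. Those inequalities allow an arbitrary observation set, whereas here the signal generates the set. We know of no earlier matching lower bound for this situation. For large fixed $s$, the third result improves on the exponent $2s-1$ that [7] gives.

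Several ingredients are classical. The shadows are those of Riesz's rising sun lemma [9]. Powers of a sine are used as nearly invisible functions in [8], and splitting a finite difference between two sparse signals is familiar from super-resolution [10]. We also use the two-constants method of potential theory [11] and double sampling [12].

Section II collects background inequalities, and Section III describes the converter. Section IV constructs the hidden signals. Section V bounds what can be hidden. The theorems appear in Section VI, and a 9-bit example in Section VII. Appendixes A–H contain the proofs.

## II. INEQUALITIES FOR SPARSE SIGNALS

Let $f(t)=\sum_\omega c_\omega e^{j\omega t}$ have at most $m$ terms, with frequencies in $[-\Omega,\Omega]$. We write $\|f\|_\infty$ for its supremum on $\mathbb R$ and $\|f\|$ for its root mean square (rms) value. Each coefficient is a mean value, so $|c_\omega|\le\|f\|_\infty$. Two standard bounds [13] are

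$$\|f'\|_\infty\le\Omega\|f\|_\infty,\qquad |f(z)|\le \|f\|_\infty e^{\Omega|\operatorname{Im}z|}.$$

The Turán–Nazarov inequality [7, Theorem 1.5] states that, for an interval $I$ and a set $E\subset I$ of positive measure,

$$\sup_I|f|\le\left(A|I|/|E|\right)^{m-1}\sup_E|f|, \tag{1}$$

where $A$ is an absolute constant. We also need the following bound on any interval $J$:

$$\sup_J|f'|\le C_m\left(\Omega+1/|J|\right)\sup_J|f|. \tag{2}$$

To see (2), pass to a subinterval and rescale so that $J=[0,1]$ and $\Omega\le1$. The solutions of $\prod_\omega(d/dt-j\omega)f=0$ depend continuously in $C^1(J)$ on the frequencies and the initial data. No nonzero solution vanishes on $J$. Compactness of the frequency range and of the unit sphere of initial data gives (2).

Logarithms are natural unless marked. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $s$.

## III. CONVERTER MODEL

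### A. Signal Model

Time is measured in Nyquist intervals. The class $\Sigma_s$ consists of real signals with $\|x\|_\infty\le1$ and at most $s$ exponential terms, with frequencies in $[-\pi,\pi]$. For an integer $N$, the subclass $\Sigma_{s,N}$ has its frequencies in $(2\pi/N)\mathbb Z$.

### B. Sampling Procedure

A ramp started at time $\tau$ has value $-1+2(t-\tau)/L$. We assume $L\ge3$ throughout. The ramp first meets $x$ at a time $t_x(\tau)\in[\tau,\tau+L]$. The decoder knows the start times. We consider two models of the TDC.

- In the *bounded-error model*, it reports any number within $\delta$ of $t_x(\tau)$. The word length is $b=\log_2(L/\delta)$.
- An *ideal $b$-bit quantizer* reports $\lfloor(t_x(\tau)-\tau)/\delta\rfloor$, where $\delta=2^{-b}L$.

In the *random schedule* analyzed in [1], the $\tau_i$ are independent and uniform on $[(i-1)N/K,\,iN/K]$ for $i=1,\dots,K$. As in that analysis, ramps may overlap.

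Define the timing distance and the *noise gain* by

$$\Delta(x,y)=\sup_{\tau\in\mathbb R}|t_x(\tau)-t_y(\tau)|,\qquad \kappa(s,L)=\sup_{x\ne y\in\Sigma_s}\frac{\|x-y\|_\infty}{\Delta(x,y)}.$$

The gain measures the conditioning that remains when every possible ramp has been observed.

### C. The Visible Set

The ramp through $(t,x(t))$ starts at time

$$g(t)=t-\tfrac L2\,(1+x(t)).$$

Thus $t_x(\tau)=\min\{t:g(t)\ge\tau\}$. We have $t-L\le g(t)\le t$, $|g'|\le2L$ and $|g''|<5L$. Let $G(t)=\max_{u\le t}g(u)$.

The *visible set* $E$ is the range of $t_x$. Since $g$ is analytic, $E$ is locally a finite union of intervals. On $E$ we have $g=G$, and $g$ maps $E$ bijectively onto $\mathbb R$. For every interval $I$,

$$|I|-L\ \le\ \int_{E\cap I}g'\ =\ |\{\tau:t_x(\tau)\in I\}|\ \le\ \min\{|I|+L,\ 2L|I|\}. \tag{3}$$

The largest visible slope $V=\sup_Eg'$ therefore lies in $[1/2,2L]$.

For two signals $x$ and $y$, both crossings lie on a line of slope $2/L$, and $|y'|\le\pi$. Hence

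$$|x(t)-y(t)|\le4\,|t_x(\tau)-t_y(\tau)|\quad\text{at }t=t_x(\tau). \tag{4}$$

By (3), $E$ has measure at least $1/2$ in each interval of length $2L$. Now (1) and (4) give the upper bound in

$$2/L\le\kappa(s,L)\lesssim L^{2s-1}. \tag{5}$$

The lower bound comes from constant signals.

## IV. SIGNALS THAT HIDE FROM THE RAMP

We use a periodic train of troughs that stops every ramp on a short flank. The crossing time jumps when a ramp just misses a trough, so the two signals must have their jumps at exactly the same start times. The sine term below arranges this by making a ramp tangent to both signals at $t=0$.

*Lemma 1:* Let $0<P\le L$, let $W$ be a positive integer, and let $0<\theta_0\le\mu\le1$. Let $\Phi_+,\Phi_-$ be even $\pi$-periodic trigonometric polynomials that vanish at $0$ and satisfy

$$\Phi_\pm'(\theta)\ge\mu W^2\theta,\quad |\Phi_+(\theta)-\Phi_-(\theta)|\le\zeta\theta\qquad(0\le\theta\le\theta_0),$$

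$$\Phi_\pm(\theta)\ge2P/L\qquad(\theta_0\le\theta\le\pi/2).$$

For a constant $x_0$, put

$$x_\pm(t)=x_0+\Phi_\pm(\theta)+\frac{P}{\pi LW}\sin2W\theta,\qquad\theta=\frac{\pi t}{P}. \tag{6}$$

If $\|x_\pm\|_\infty\le1$, then $\Delta(x_+,x_-)\le L\zeta/\mu$.

See Appendix A for proof.

Next we give the even harmonics of a very flat function to one signal and its odd harmonics to the other. The troughs use only a small share of the $s$ frequencies.

*Lemma 2:* Let $0<\lambda\le1/20$, and let $n=\min(2s,L)$ be sufficiently large in terms of $\lambda$. There are $x_\pm\in\Sigma_s$ with a common period $P\le L$ such that

$$\|x_\pm\|_\infty\le1-\lambda/2,\qquad\|x_+-x_-\|\ge\lambda^2,\qquad\Delta(x_+,x_-)\le L^{-(1-8\lambda)n}.$$

The count of $s$ terms includes frequency zero. The period can be chosen to divide any given $N\ge L/\lambda$. Alternatively, it can be chosen as a multiple of any given $T_{clk}\le1$.

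See Appendix B for proof.

## V. WHAT THE CROSSINGS DETERMINE

The first lemma transfers smallness from the crossings into the shadows. It tolerates exceptional start times, which will let us use finitely many ramps.

*Lemma 3:* For $0<\gamma<1$ there are $M$ and $n_0$ with the following property. Let $n\ge n_0$ and $x\in\Sigma_s$. Let $h$ have at most $2s$ frequencies in $[-\pi,\pi]$, with $\|h\|_\infty\le2$. Suppose that

$$|h(t_x(\tau))|\le8L^{-(1+\gamma)n}$$

for all $\tau\in[t_0-ML,\,t_0+ML]$ outside a set of measure at most $L$. Then $|h(t_0)|\le2e^{-n}$.

See Appendix C for proof.

The other two lemmas express the trade-off behind the term $\sqrt{24s}$. A difference is well hidden only if its frequencies are clustered and $V$ is large. However, $V$ is large only if the signal has many tones away from frequency zero.

*Lemma 4:* Let $x\in\Sigma_s$ and $0<\sigma<1$. Let $h=\sum_{\omega\in\Lambda}c_\omega e^{j\omega t}$, where $\Lambda\subset[-\pi,\pi]$ and $|\Lambda|\le2s$. If $|h|\le\eta$ on the visible set of $x$, then for each $\omega\in\Lambda$

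$$|c_\omega|\lesssim\eta\left(L^{2s(1-\sigma)}+\Gamma(\omega)\right),\qquad \Gamma(\omega)=\prod_{\omega'\in\Lambda}\min\left\{V,\frac{L^\sigma}{|\omega-\omega'|}\right\}.$$

The factor with $\omega'=\omega$ is $V$.

See Appendix D for proof.

*Lemma 5:* Let $x\in\Sigma_s$ and $0\le a\le1$. Suppose that, apart from $d$ conjugate pairs, each term of $x$ has $|\omega|\le L^{-a}$ or a coefficient of size $\lesssim L^{-2}$. Then

$$V\lesssim L^{1-a/(d+3)}.$$

See Appendix E for proof.

## VI. NOISE GAIN AND WORD LENGTH

### A. Large Sparsity and Ramp Duration

*Theorem 6:* For each $0<\gamma<1$ and all sufficiently large $n=\min(2s,L)$,

$$L^{(1-\gamma)n}\le\kappa(s,L)\le L^{(1+\gamma)n}.$$

No relation between $s$ and $L$ is required. The same exponent governs recovery from a finite record.

*Theorem 7:* Fix $\gamma,\epsilon\in(0,1)$. There are $n_0$ and $C$, depending only on $\gamma$ and $\epsilon$, such that the following hold in the bounded-error model for $n\ge n_0$.

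(a) Let $\delta\ge L^{-(1-\gamma)n}$ and $N\ge20L/\gamma$. Two signals in $\Sigma_{s,N}$, at rms distance at least $\gamma^2/400$, admit the same report for every start time. Given these reports, every scheme has error at least $\gamma^2/800$ on one of the two signals with probability at least $1/2$. The scheme may be adaptive and randomized, and may use any number of ramps.

(b) Let $\delta\le L^{-(1+\gamma)n}$, $N\ge s$ and $K\ge Cs\log(eN/s)$. Fix $x\in\Sigma_{s,N}$ and use the random schedule. With probability at least $1-e^{-K/C}$, for all admissible reports, every $y\in\Sigma_{s,N}$ consistent with them satisfies $\|x-y\|<\epsilon$.

See Appendix F for the proofs of Theorems 6 and 7.

An ideal quantizer can gain precision from the variety of its start times. The next theorem limits this gain.

*Theorem 8:* Fix $0<\gamma<1$, let $n$ be sufficiently large, and use an ideal $b$-bit quantizer.

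(a) Let $K$ start times be drawn from any distribution that does not depend on the input. Suppose that $N\ge20L/\gamma$ and

$$b+\log_2K\le(1-\gamma)\,n\log_2L.$$

Then two fixed signals in $\Sigma_{s,N}$, at rms distance at least $\gamma^2/400$, give identical outputs with probability at least $1-1/L$.

(b) Let the start times be multiples of a clock period $T_{clk}=2^{-b_1}L\le1$. Suppose that

$$b+b_1\le(1-\gamma)\,n\log_2L.$$

Then two signals in $\Sigma_s$, at rms distance at least $\gamma^2/400$, give identical outputs for every such start time.

See Appendix G for proof.

Part (a) matches Theorem 7(b) when $K=L^{o(n)}$. Part (b) covers clocked starts, as used in the prototype of [1], and places no limit on record length or feedback.

### B. Fixed Sparsity

*Theorem 9:* There is an absolute constant $C_0$ such that, for every $s\ge1$ and all $L\ge L_0(s)$,

$$\left|\frac{\log\kappa(s,L)}{\log L}-\left(2s-\sqrt{24s}\right)\right|\le C_0.$$

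See Appendix H for proof.

The construction shows where the constant comes from. It forms the troughs from $d$ geometrically spaced tones. The remaining width of the troughs costs about $2s/d$ in the exponent. The tones occupy $4d$ of the $2s$ terms of the pair, and adjusting their amplitudes wins back about $d$. The total loss $2s/d+3d$ has minimum $\sqrt{24s}$.

## VII. NUMERICAL EXAMPLE AND DISCUSSION

### A. A 9-Bit Example

Take $L=10$, which is a ramp that fills its frame at 10% of the Nyquist rate. Put $p=\sin^2(\pi t/8)$ and $Q(p)=1-(1-p)(1-2p)^2$. The signals

$$x_-=-0.93+1.6\,Q(p)+\frac{\sin\pi t}{5\pi},\qquad x_+=x_-+\frac{p^4}{4}$$

belong to $\Sigma_9$. Their peak difference is $1/4$, or 64 amplitude steps of a 9-bit converter. Yet their crossing times always differ by less than one fifth of a 9-bit time step.

To check this, let $\chi(t)=0.2(t-\pi^{-1}\sin\pi t)$.

- On $[0,1.5]$, we have $1.6Q\ge4p\ge0.52t^2\ge\chi$.
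- On $[1.5,6.5]$, we have $1.6Q\ge1.42\ge\chi$.
- On $[-1.5,0]$, we have $p\le0.31$ and $Q'(p)\ge1.19$.

As in Appendix A, both crossings of any ramp lie in the same translate of $[-1.5,0]$. Let $p_+\le p_-$ be the values of $p$ there. Then $1.9(p_--p_+)\le p_+^4/4$, while $|dp/dt|\ge0.65\sqrt{p_+}$ between the crossings. Hence

$$\Delta(x_+,x_-)\le\frac{0.31^{7/2}}{7.6\times0.65}<0.0034<\frac15\cdot\frac{10}{512}.$$

### B. Consequences and Scope

Keep the duty cycle $c$ fixed, let $N/K\to\infty$, and suppose that $2s\ge L=cN/K$. In the bounded-error model, recovery with vanishing worst-case error then requires

$$Kb\ge(1-o(1))\,cN\log_2(N/K).$$

The number of output bits per Nyquist interval thus grows as the sampling rate falls.

These results concern worst-case, full-scale inputs. They do not conflict with the experiments in [1], whose simulations use $L=0.75$. The decoder in Theorem 7(b) searches all sparse signals, and we do not claim an efficient one. The proof of Theorem 9 gives a constant $C_0$ of about 100, so its upper bound improves on (5) only for large $s$.

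## VIII. CONCLUSION

Slowing the ramp of a compressive PPM converter raises its worst-case noise gain to $L^{(1+o(1))\min(2s,L)}$ when $s$ and $L$ are large. Under bounded timing errors, neither more ramps nor adaptive start times can replace the corresponding precision. Once that precision is available, $O(s\log(eN/s))$ random ramps determine a fixed on-grid signal to a fixed tolerance. For fixed sparsity and large $L$, the exponent is $2s-\sqrt{24s}$ up to an absolute constant.

## APPENDIX A
## PROOF OF LEMMA 1

*Proof:* Write $x_\pm(t)-x_0-2t/L=\psi_\pm(\theta)$. Then $\psi_\pm=\Phi_\pm-\chi$, where

$$\chi(\theta)=\frac{2P}{\pi L}\left(\theta-\frac{\sin2W\theta}{2W}\right).$$

The function $\chi$ is nondecreasing, $\chi(\pi)=2P/L$, and $\chi(\theta)\le W^2\theta^3/2$ for $\theta\ge0$. On $[0,\theta_0]$ we have $\Phi_\pm\ge\mu W^2\theta^2/2\ge\chi$. On $[\theta_0,\pi-\theta_0]$ we have $\Phi_\pm\ge2P/L\ge\chi$. Using also that $\Phi_\pm$ is even, we obtain

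$$\psi_\pm\ge0\ \text{ on }[0,\pi-\theta_0],\qquad\psi_\pm'(\theta)\le-\mu|\theta|\ \text{ on }[-\theta_0,0]. \tag{7}$$

The start-time functions are $g_\pm=g_0-L\psi_\pm/2$, with the same constant $g_0$. They satisfy $g_\pm(t+P)=g_\pm(t)+P$. It therefore suffices to consider $\tau\in(g_0-P,g_0]$.

By (7) and periodicity, $g_\pm\le g_0-P$ whenever $\theta\le-\theta_0$. Also $g_\pm(0)=g_0$. The crossings therefore have phases $\theta_\pm\in(-\theta_0,0]$, and $\psi_+(\theta_+)=\psi_-(\theta_-)$. By symmetry, assume $\theta_-<\theta_+$. Then

$$\tfrac\mu2|\theta_-|(\theta_+-\theta_-)\le\psi_+(\theta_-)-\psi_+(\theta_+)=\psi_+(\theta_-)-\psi_-(\theta_-)\le\zeta|\theta_-|.$$

The crossing times differ by at most $2P\zeta/(\pi\mu)\le L\zeta/\mu$. ■

## APPENDIX B
## PROOF OF LEMMA 2

*Proof:* Constants here depend only on $\lambda$. Harmonic $m$ means $e^{2jm\theta}$. It lies in the allowed band if $|m|\le P/2$.

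*1) The hidden difference.* Put $k=\lfloor(1-5\lambda)n/2\rfloor$ and $\ell=\lceil(1-\lambda)k\rceil$. With $p=\sin^2\theta$, define

$$u(\theta)=\sum_{i=\ell}^k\binom ki p^i(1-p)^{k-i},\qquad v(\theta)=u(\theta+\pi/2).$$

Since $\ell>k/2$, these are the probabilities of disjoint binomial tails. Thus $1-v\pm u$ lies in $[0,2]$ and vanishes at $0$. For $p\le1/2$,

$$0\le\frac{du}{dp}=k\binom{k-1}{\ell-1}p^{\ell-1}(1-p)^{k-\ell}\le-\frac{dv}{dp}.$$

So $1-v\pm u$ is nondecreasing on $[0,\pi/4]$. The function $v+u$ has only even harmonics, and $v-u$ has only odd harmonics. Each has at most $k+1$ terms.

A union bound gives $u\le2^k\theta^{2\ell}$. Markov's inequality, applied to the number of failures, gives $u\ge1/2$ when $\cos^2\theta\le\lambda/2$. This holds on a fraction at least $(2/\pi)\sqrt{\lambda/2}\ge\lambda^2$ of the period. Hence $\|u\|\ge\lambda/2$.

We use (6) with

$$x_0=-1+\lambda,\qquad\Phi_\pm=(2-4\lambda)S+\lambda(1-v\pm u),$$

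where the trough function $S$ takes values in $[0,1]$. There are two cases.

*2) Troughs for $n\le L^{1-\lambda}$.* Take $d=\lceil3/\lambda\rceil$ and

$$B=\left\lfloor\left(\frac L{16d}\right)^{1/(d+1)}\right\rfloor,\quad W=B^{d-1},\quad\theta_0=\frac{\pi}{2B^d},\quad S(\theta)=\frac1d\sum_{i=0}^{d-1}\sin^2(B^i\theta). \tag{8}$$

If $\theta\in[\theta_0,\pi/2]$, some $B^i\theta$ lies in $[\pi/(2B),\pi/2]$. If $\theta\in[0,\theta_0]$, every summand is increasing, and we keep the derivative of the last. This gives

$$S\ge\frac1{dB^2}\ \text{ on }[\theta_0,\pi/2],\qquad S'(\theta)\ge\frac{W^2\theta}d\ \text{ on }[0,\theta_0]. \tag{9}$$

Take $\mu=1/d$ and any $P\in[P_0,(1+\lambda)P_0]$, where $P_0=L/(4dB^2)$. Then $2P/L\le1/(dB^2)$. For large $L$ we have $P\ge4W$ and $P\ge L^{1-\lambda}\ge2k$, so the band limit holds. Each signal has at most $k+2d+2\le s$ terms.

*3) Troughs for $n>L^{1-\lambda}$.* Choose an integer $r$ with $(\pi/4)^{2r}\le\lambda$. Choose a power of two $W\in[\lambda n/(2r),\lambda n/r]$. Put $\theta_0=2/W$ and $S=1-F$, where

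$$F(\theta)=\left(\frac{\sin W\theta}{W\sin\theta}\right)^{2r}=\prod_{1\le2^i\le W/2}\cos^{2r}(2^i\theta).$$

On $[\theta_0,\pi/2]$ we have $F\le\lambda$, so $\Phi_\pm\ge2(1-3\lambda)$. On $[0,\theta_0]$ we have $F\ge5^{-r}$ and $-F'/F\ge W^2\theta/2$.

Take $\mu=5^{-r}/2$ and any $P\in[P_0,(1+\lambda)P_0]$, where $P_0=(1-4\lambda)L$. Then $P\le(1-3\lambda)L$. The largest harmonic is at most $\max(k,\lambda n)\le P/2$. Each signal has at most $k+2\lambda n+2\le s$ terms.

*4) Conclusion.* In both cases, for large $n$, we have $\theta_0\le CL^{-1+\lambda}\le\mu$ and $1/(\pi W)\le\lambda/2$. Since $0\le\Phi_\pm\le2-2\lambda$, the amplitude bound follows. Also $\|x_+-x_-\|=2\lambda\|u\|\ge\lambda^2$.

Apply Lemma 1 with $\zeta=2^k\theta_0^{2\ell-1}$. Since $2\ell\ge(1-6\lambda)n-2$ and $L\ge n$, for large $n$

$$\Delta(x_+,x_-)\le C^nL^{4-(1-7\lambda)n}\le L^{-(1-8\lambda)n}.$$

Finally, $[P_0,(1+\lambda)P_0]$ has length at least $1$, so it contains a multiple of $T_{clk}$. Its image under $P\mapsto N/P$ has length at least $\lambda N/L$, so that image contains an integer when $N\ge L/\lambda$. ■

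## APPENDIX C
## PROOF OF LEMMA 3

*Proof:* Translate so that $t_0=0$. Choose $M\ge3$ with

$$(1+\gamma/2)(2M-4-3\log M)\ge2M+1,$$

and put $R=ML$. Call a start time in $[-R,R]$ good if it satisfies the assumed bound.

Suppose first that $n=2s$. The crossings of good start times lie in $[-R,R+L]$. They have measure at least $1/2$, because $|g'|\le2L$. By (1),

$$|h(0)|\le8\,(6AML)^nL^{-(1+\gamma)n}\le2e^{-n}$$

for large $n$, since $L\ge n$.

Now suppose that $n=L$. Let $\nu$ be the image under $t_x$ of Lebesgue measure on the good start times with $|\tau|\le R-2L$. It is supported in $[-R+L,R-L]$ and has bounded density. Its Green potential in the disk $|z|\le R$ is

$$U(z)=\int\log\left|\frac{R^2-tz}{R(z-t)}\right|d\nu(t).$$

This function is continuous, vanishes on the circle, and is harmonic off the support of $\nu$. The integrand is at most $\log(2R/|z-t|)$. By (3),

$$U(z)\le\int_0^{2R}\min\{4Lr,\ 2r+L\}\frac{dr}r\le4L+4R+L\log2R.$$

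Since $|t_x(\tau)|\le|\tau|+L$, we also have

$$U(0)\ge2\int_L^{R-L}\log\frac Rr\,dr-L\log M\ge(2M-4-3\log M)L.$$

Let $H\ge0$ be the harmonic function in the disk with boundary values $\pi|\operatorname{Im}z|$. Then $H(0)=2R$. The function

$$w=\log|h/2|-H+(1+\gamma/2)U$$

is subharmonic off the support of $\nu$ and is nonpositive on the circle. On the support of $\nu$,

$$w\le\log4-(1+\gamma)L\log L+(1+\gamma/2)L\,(\log L+4+4M+\log2M).$$

This is negative for large $L$. The maximum principle gives $w(0)\le0$. By the choice of $M$, we conclude that $\log|h(0)/2|\le-L$. ■

## APPENDIX D
## PROOF OF LEMMA 4

*Proof:* The function $e^{-j\omega t}h$ has frequencies $\xi=\omega'-\omega$. Call $\xi$ far if $|\xi|>L^\sigma/V$. Apply the operators $1-(j\xi)^{-1}d/dt$ for all far $\xi$, in decreasing order of $|\xi|$, and call the result $f$.

Each operator removes one frequency and preserves the constant term. Hence $|c_\omega|\le\|f\|_\infty$. By (2), each operator increases the supremum on an interval $J$ by a factor

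$$\lesssim1+\frac1{|\xi||J|}. \tag{10}$$

We bound $f$ on an arbitrary interval $I$ of length $2L$.

If $|E\cap I|\ge L^\sigma/2$, then (1) gives $\sup_I|h|\lesssim\eta L^{2s(1-\sigma)}$. Every far frequency has $|\xi|\ge1/(2L)$. So (10), with $J=I$, gives the same bound for $f$.

Otherwise, let $E_1=\{t\in E\cap I:g'(t)\ge L^{1-\sigma}\}$. The rest of $E\cap I$ contributes at most $L/2$ to the integral in (3). Hence $|E_1|\ge L/(2V)$.

For $t\in E_1$, the bound on $g''$ shows that $g$ is strictly increasing on $J=[t,t+L^{-\sigma}/5]$. Thus $J\subset E$. By (10) and $|\xi|\le2\pi$,

$$\sup_{E_1}|f|\lesssim\eta\prod_{\xi\text{ far}}\frac{L^\sigma}{|\xi|}.$$

Apply (1) to $f$ and $E_1\subset I$. This costs a factor $\lesssim V$ for each remaining frequency. Therefore $\sup_I|f|\lesssim\eta\Gamma(\omega)$. ■

## APPENDIX E
## PROOF OF LEMMA 5

*Proof:* Let $q$ be the largest power of two with $q^{d+3}\le L^a$. We show that $V\lesssim L/q$, which is trivial for $q=1$. Otherwise write $q^2=2^r$.

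Divide the circle into $q$ equal arcs. By the pigeonhole principle, there is a set of $q^2$ integers in $[0,q^{d+2})$ on which the phase of each of the $d$ exceptional tones stays in one arc.

Let $p_1$ be the diameter of this set. Bisect its convex hull, keep a half that contains at least half of the points, and repeat. The successive diameters satisfy

$$L\ge p_1,\qquad p_i\ge2p_{i+1},\qquad p_r\ge1.$$

For each $p=p_i$, we have $|e^{j\omega p}-1|\le2\pi/q$ at the exceptional frequencies and at those with $|\omega|\le L^{-a}$. The other coefficients are $\lesssim L^{-2}\le q^{-2}$. So, for all $t$,

$$|g(t+p)-2g(t)+g(t-p)|\le C_sL/q^2. \tag{11}$$

Define the nondecreasing function

$$\rho(w)=L^{-1}\sup_t\,[G(t+w)-G(t)].$$

Suppose that $G(t_0+p)-G(t_0)=L\vartheta>0$. Choose $t\in(t_0,t_0+p]$ with $g(t)=G(t_0+p)$. Then $G(t)=g(t)$ and $g(t)-g(t-p)\ge L\vartheta$. Applying (11) at $t$ and at $t+p$ gives

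$$G(t+2p)-G(t)\ge2L\vartheta-3C_sL/q^2.$$

It follows that

$$\rho(p_{i+1})\le\tfrac12\rho(2p_{i+1})+2C_sq^{-2}\le\tfrac12\rho(p_i)+2C_sq^{-2}.$$

Since $\rho(p_1)\le2$, iteration gives $\rho(1)\le\rho(p_r)\lesssim q^{-2}$.

Finally, let $t\in E$ have slope $g'(t)=v>0$. Then $v/(5L)\le1$, and

$$L\rho(1)\ge g\!\left(t+\frac v{5L}\right)-g(t)\ge\frac{v^2}{10L}.$$

Thus $v\lesssim L/q$. ■

## APPENDIX F
## PROOFS OF THEOREMS 6 AND 7

*Proof of Theorem 6:* Lemma 2 with $\lambda=\gamma/20$ gives the lower bound.

For the upper bound, suppose that $x\ne y$ and $\Delta(x,y)\le L^{-(1+\gamma)n}\|x-y\|_\infty$. By (4), the function $h=2(x-y)/\|x-y\|_\infty$ satisfies the hypothesis of Lemma 3 at every $t_0$. This gives $2=\|h\|_\infty\le2e^{-n}$, a contradiction. ■

*Proof of Theorem 7:* For (a), take the pair of Lemma 2 with $\lambda=\gamma/20$ and $P$ dividing $N$. The report $t_{x_+}(\tau)$ is admissible for both signals. With these reports, the output of any scheme has the same distribution for both inputs. The triangle inequality gives the error bound.

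For (b), associate with each $y\in\Sigma_{s,N}$ the $N$-periodic set

$$S_y=\{\tau:|(x-y)(t_x(\tau))|>8L^{-(1+\gamma)n}\}.$$

By (4), if $y$ is consistent with the reports, no $\tau_i$ lies in $S_y$.

Suppose that $\|x-y\|\ge\epsilon$. Since $|x-y|\le2$, a fraction at least $\epsilon^2/6$ of the times $t_0\in[0,N]$ have $|x(t_0)-y(t_0)|\ge\epsilon/2$. For large $n$, Lemma 3 shows that $S_y$ has measure greater than $L$ in $[t_0-ML,t_0+ML]$ for each such $t_0$. Integrating over $t_0$ gives

$$|S_y\cap[0,N]|\ge pN,\qquad p=\frac{\epsilon^2}{12M}.$$

Draw an independent copy $(\tau_i')$ of the schedule. For a fixed such $y$, the number of $\tau_i'$ in $S_y$ has mean at least $pK$ and variance at most its mean. If $pK\ge8$, this number is at least $pK/2$ with probability at least $1/2$. The failure probability is therefore at most twice the probability that some $S_y$ contains no $\tau_i$ and at least $pK/2$ of the $\tau_i'$.

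Condition on the unordered pairs $\{\tau_i,\tau_i'\}$. Their orders are independent and uniform. A fixed pattern of membership in $S_y$ produces the last event with probability at most $2^{-pK/2}$.

It remains to count the patterns. There are at most $(2eN/s)^s$ supports for $y$. Because $x$ is fixed, the $2K$ crossing times are now fixed. For each support, the pattern is determined by the signs of $4K$ affine functions of at most $s$ real variables. These have at most

$$\sum_{i\le s}2^i\binom{4K}i\le(8eK/s)^s$$

sign patterns. The failure probability is thus at most

$$2\left(16e^2NK/s^2\right)^s2^{-pK/2}\le e^{-K/C},$$

provided that $C$ is large in terms of $p$. ■

## APPENDIX G
## PROOF OF THEOREM 8

*Proof:* Take the pair of Lemma 2 with $\lambda=\gamma/20$. Choose $P$ to divide $N$ in (a), and to be a multiple of $T_{clk}$ in (b). It suffices to obtain equal outputs at the finer step $\delta'=2^{-b-b_0}L$, where $b_0=\lceil\log_2(4/\lambda)\rceil$.

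Slide both signals along the direction of the ramp:

$$x_\pm^\alpha(t)=x_\pm(t-\alpha)+2\alpha/L,\qquad0\le\alpha<\delta'.$$

These signals remain in the required class, and their rms distance is unchanged. Their start-time functions are $g_\pm(t-\alpha)$, so every crossing is delayed by exactly $\alpha$.

Choose $\alpha$ uniformly. At any one start time, the outputs differ with probability at most $\Delta(x_+,x_-)/\delta'$. Consider $J$ start times, where $2^bJ\le L^{(1-\gamma)n}$. For large $n$, some output differs with probability at most

$$2^{b_0}L^{-12\lambda n-1}\le1/L.$$

For (a), take $J=K$, average over the schedule, and fix an $\alpha$ that does at least as well as the average. For (b), the output depends only on $\tau$ modulo $P$. There are $J=P/T_{clk}\le2^{b_1}$ such classes, so some $\alpha$ works for all of them. ■

## APPENDIX H
## PROOF OF THEOREM 9

*Proof:* By (5), bounded values of $s$ are absorbed in $C_0$. Assume $s\ge441$, and let $L$ be large in terms of $s$.

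*1) Lower bound.* Put $d=\lfloor\sqrt{2s/3}\rfloor$ and $k=s-2d-2$. Define $B,W,\theta_0,S$ by (8), so that (9) holds. Let

$$\mathcal M=\{1,\dots,k\}\cup\{B,\dots,B^{d-1}\},\qquad D=|\mathcal M|=k+d-1,$$

and define

$$u(\theta)=\sum_{m\in\mathcal M}w_m\sin^2m\theta,\qquad w_m=\prod_{m'\in\mathcal M\setminus\{m\}}\frac{m'^2}{m'^2-m^2}.$$

For $B\ge2k$ we have $|w_m|\lesssim1$. The $w_m$ are the Lagrange weights for extrapolation from the nodes $m^2$ to $0$. They sum to $1$, so $u$ has mean $1/2$.

Apply the interpolation remainder formula to the entire function $\xi\mapsto\sin^2(\theta\sqrt\xi)$, which vanishes at $0$. Its $D$th derivative is $\lesssim\theta^{2D}$ on $[0,W^2]$ when $W\theta\le1$. Hence

$$|u(\theta)|\lesssim\theta^{2D}\prod_{m\in\mathcal M}m^2\lesssim\theta^{2D}B^{d(d-1)}\qquad(0\le\theta\le\theta_0).$$

Write $u=u_+-u_-$, where $-u_-$ consists of the terms with odd $m\le k$. The inequality $\sin^2m\theta\le m^2\sin^2\theta$, used for $m\le k$, gives $|u_\pm|\lesssim S$. Also $|u_\pm'(\theta)|\lesssim W^2|\theta|$.

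For a small $\epsilon_s>0$ depending only on $s$, the functions $\Phi_\pm=S/2+\epsilon_su_\pm$ therefore satisfy

$$S/4\le\Phi_\pm\le3/4,\qquad\Phi_\pm'(\theta)\ge\frac{W^2\theta}{4d}\ \text{ on }[0,\theta_0].$$

Use (6) with $x_0=0$ and $P=L/(8dB^2)\ge2W$. Each signal has at most $(2d+1)+(k+1)=s$ terms and belongs to $\Sigma_s$. Their difference has mean $\epsilon_s/2$. Lemma 1 applies with $\mu=1/(4d)$ and

$$\zeta\lesssim\theta_0^{2D-1}B^{d(d-1)}\lesssim B^{-d(2s-3d-6)}.$$

Both $3d$ and $2s/(d+1)$ are at most $\sqrt{6s}$. Consequently

$$\kappa(s,L)\gtrsim L^{(2s-3d-6)d/(d+1)-1}\ge L^{2s-\sqrt{24s}-7}.$$

*2) Setup for the upper bound.* Let $x\ne y$ belong to $\Sigma_s$. Put $h=x-y$, and let $\Lambda$ be the union of their spectra. By (4), $\eta=\sup_E|h|\le4\Delta(x,y)$. Since $5>\sqrt{24}$, we may assume that

$$\|h\|_\infty/\eta\ge L^{2s-5\sqrt s}. \tag{12}$$

Apply Lemma 4 with $\sigma=3/\sqrt s$. Its first term is then $L^{2s-6\sqrt s}$, which is negligible compared with (12). If $\omega_*$ carries the largest coefficient of $h$, it follows that

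$$\Gamma(\omega_*)\gtrsim\|h\|_\infty/\eta\ge L^{2s-5\sqrt s}. \tag{13}$$

*3) Most frequencies are near zero.* Let

$$Z=\{\omega\in\Lambda:|\omega-\omega_*|\le L^{-1+3\sigma}\}.$$

Every factor of $\Gamma(\omega_*)$ is at most $2L$, and those from outside $Z$ are at most $L^{1-2\sigma}$. If $|Z|\le s$, then $\Gamma(\omega_*)\lesssim L^{2s-6\sqrt s}$, contrary to (13).

So $|Z|>s$. Since $\Lambda=-\Lambda$ and $|\Lambda|\le2s$, the sets $Z$ and $-Z$ intersect. Thus $|\omega_*|\le L^{-1+3\sigma}$, and every member of $Z$ has modulus at most $2L^{-1+3\sigma}$.

*4) Significant fast tones are shared.* Put $a_0=1-4\sigma$, and call $\omega\in\Lambda$ fast if $|\omega|\ge L^{-a_0}$. A fast $\omega$ is at distance at least $|\omega|/2$ from $Z$. More than $s$ factors of $\Gamma(\omega)$ are therefore $\lesssim L^{1-3\sigma}$, and $\Gamma(\omega)\lesssim L^{2s-9\sqrt s}$. Lemma 4, (12) and $\|h\|_\infty\le2$ give

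$$|c_\omega|\lesssim\eta L^{2s-6\sqrt s}\lesssim L^{-\sqrt s}\le L^{-2}.$$

Hence each fast frequency of $x$ either also belongs to $y$ or has a coefficient $\lesssim L^{-2}$ in $x$.

List the shared positive fast frequencies as $L^{-a_1}>\dots>L^{-a_d}$, where $d\ge0$ now denotes their number. Put $a_{d+1}=a_0$ and

$$\beta=\max_{1\le i\le d+1}\frac{a_i}{i+2}>0.$$

At a maximizing index $i$, apply Lemma 5 with $a=a_i$ and the first $i-1$ tones as exceptions. Together with the definition of $\beta$, this gives

$$V\lesssim L^{1-\beta},\qquad a_i\le(i+2)\beta\ \text{ for all }i\ge1,\qquad d\ge a_0/\beta-3.$$

In particular $\Gamma(\omega_*)\lesssim L^{2s(1-\beta)}$, so (13) forces $\beta\le\sigma$.

*5) Counting.* Let $m=\lfloor a_0/\beta\rfloor-3$. Since $\beta\le\sigma\le1/7$, we have $0\le m\le d$ and $m\beta\le1$. The shared frequencies give $|\Lambda|\le2s-2m$.

For $i\le m$, each of the frequencies $\pm L^{-a_i}$ contributes a factor $\lesssim L^{\sigma+a_i}$ to $\Gamma(\omega_*)$. At most $2s-4m$ other factors remain, and each is at most $V$. Thus $\Gamma(\omega_*)\lesssim L^X$, where

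$$\begin{aligned}
X&=(2s-4m)(1-\beta)+2\sum_{i=1}^m\big(\sigma+(i+2)\beta\big)\\
&\le2s-2s\beta-(3-2\sigma)m+9\\
&\le2s-2s\beta-\frac{3-14\sigma}{\beta}+21\\
&\le2s-\sqrt{24s}\,\sqrt{1-14/\sqrt s}+21\\
&\le2s-\sqrt{24s}+90.
\end{aligned}$$

The second line uses $m\beta\le1$, and the third uses $m\ge(1-4\sigma)/\beta-4$. The fourth is the arithmetic–geometric mean inequality. The last uses $\sqrt{1-z}\ge1-z$ for $0\le z\le1$.

By (13) and $\eta\le4\Delta(x,y)$, we conclude that $\kappa(s,L)\lesssim L^{2s-\sqrt{24s}+90}$. ■
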